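\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Prob}{\mathsf{P}}
\begin{document}

\title{From Clockless Parallel Algorithms to a Square-Root Law for the
Optimal Width of the Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how smooth the time horizon of a conservative parallel simulation
of Poisson events can be made, optimizing over all local algorithms. The $N$
processors form any connected network of bounded degree, operate at independent
Poisson times, and have no clock. For every utilization $u$ below a positive
constant that depends only on the degree bound, the least steady-state
mean-square width $W$ satisfies $1+W\asymp 1+u^2N^{-1}\sum\lambda^{-1/2}$. The
sum runs over the non-zero eigenvalues of the network Laplacian;
Edwards-Wilkinson relaxation has $\lambda^{-1}$ in place of $\lambda^{-1/2}$.
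At fixed $u$ the optimum is therefore of order $\ln N$ on a ring, and it is
bounded on lattices of two or more dimensions, with no long-range links. The
lower bound allows unlimited memory. The algorithm that attains it uses
logarithmically many real registers per processor.
\end{abstract}
\maketitle

A dynamic Monte Carlo simulation profits from a large parallel machine only if
the processing elements (PEs) keep working and stay close together in simulated
time. In Lubachevsky's conservative scheme \cite{Luba} each PE has its own
simulated time and executes an event only when no neighbor lags behind it.
Korniss, Toroczkai, Novotny, and Rikvold \cite{KTNR} recognized the set of
these times, the time horizon, as a growing surface. Their simulations and
coarse-graining placed it in the Kardar-Parisi-Zhang class \cite{KPZ}, with an
Edwards-Wilkinson (EW) steady state \cite{EW} on a ring. The PEs then do keep
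working, but the mean-square width of the horizon grows in proportion to their
number. Since data must be stored until slower PEs catch up, a scheme is called
fully scalable only if it has both non-zero utilization and bounded width
\cite{GSS,Science}. The remedies that have been studied include a global time
window \cite{window} and random links \cite{Science,Guclu}, and it has been
argued that such links must be of long range \cite{Guclu}. Their effect is
usually estimated from EW relaxation on the network \cite{KHK}, whose
mean-square width is proportional to $N^{-1}\sum\lambda^{-1}$. All these works
concern particular update rules. They leave open how much of the roughness is
due to the rule, and how much is forced by the network.

In this Letter we answer that question, up to constant factors and at
sufficiently small non-zero utilization, for clockless machines with Poisson
timing on every connected network of bounded degree. The answer is the EW
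formula with each eigenvalue replaced by its square root. We prove that no
algorithm does better, and we give one algorithm that does this well on all
such networks. On the ring the mean-square width becomes logarithmic instead of
linear. On the square lattice it becomes bounded.

The absence of a clock is essential to the problem. A lock-step machine, as
modeled in \cite{KTNR}, is globally synchronized at every step. Its PEs can
flatten the horizon by capping their simulated times at a multiple of the step
number, as we verify below. An asynchronous implementation
\cite{Luba,KNR} has no common step number, and whatever agreement its PEs reach
must come through the links. Related results are known in other settings.
Static clock offsets, measured once across each link, can be estimated with a
variance given by the effective resistance \cite{offsets}. Local linear
feedback on lattices obeys limits of EW type \cite{Bamieh}. Mountford, and
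Ram\'{\i}rez and Varadhan, showed that one-dimensional finite-range particle
systems cannot oscillate forever \cite{MRV}, which is a qualitative precursor
of our lower bound on the ring. That bound is of Mermin-Wagner type \cite{MW},
and we borrow from \cite{hard} the idea of moving small clusters rigidly to
avoid hard constraints. Our algorithm uses Awerbuch's synchronizer
\cite{Awerbuch} and Chebyshev filters like those of accelerated gossip and
finite-range decompositions \cite{filters}.

Here the network is a connected graph $G$ with $N\ge2$ PEs and degrees at most
$D$. We write $x\sim y$ for adjacent PEs, and $x\simeq y$ for equal or adjacent
ones. Each PE carries one site of the simulated system. The sites interact
along a connected spanning subgraph $G_0$ of $G$, so links used only for
synchronization are allowed. The {\em events} at the sites form independent
rate-one Poisson processes in simulated time. The {\em cycles} of the PEs form
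independent rate-one Poisson processes in wall-clock time $t$. We write
$\nu_x(t)$ for the number of cycles of $x$ up to time $t$, and $\tau_x(t)$ for
the simulated time of its first unexecuted event.

In a {\em clockless algorithm} every PE has a state, which includes $\tau_x$.
In a cycle the PE replaces its state, instantaneously, by a fixed measurable
function of its own state and those of its neighbors in $G$. In doing so it may
execute one event, but only if $\tau_x\le\tau_y$ for all its neighbors $y$ in
$G_0$. The state spaces are arbitrary, and the functions may depend on $x$ and
$G$. The initial states may contain shared random numbers and all the event
times. We only require that the initial states and the event times be jointly
independent of the cycles. With $\overline\tau=N^{-1}\sum_x\tau_x$ and
$w^2=N^{-1}\sum_x(\tau_x-\overline\tau)^2$, the utilization and the
steady-state mean-square width are
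\begin{equation}
u=\liminf_{t\to\infty}\frac{\langle\overline\tau(t)\rangle}{t}\;,\qquad
W=\liminf_{t\to\infty}\frac1t\int_0^t\langle w^2(s)\rangle\,ds\;.
\end{equation}
Events are spaced by one on average, so $u$ measures the fraction of cycles
that execute an event. Across a link of $G_0$, $\tau_x-\tau_y$ is at most the
latest increment at $x$, whose mean is $O(\sqrt t)$. Hence any single $\tau_x$
may replace $\overline\tau$ in the definition of $u$.

Let $(\Delta f)(x)=\sum_{y\sim x}[f(x)-f(y)]$ be the Laplacian, with
eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N\le2D$. Negative powers
of $\Delta$ are defined to vanish on constants. Norms are Euclidean,
$\|\nabla f\|^2=f\cdot\Delta f$, and $\delta_x$ is the unit vector at $x$. Put
\begin{equation}
g_x=\Delta^{-1/2}(x,x)\;,\qquad
g=\frac1N\sum_xg_x=\frac1N\sum_{k=2}^N\frac1{\sqrt{\lambda_k}}\;.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $D$.
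Note that $g_x\ge(1-1/N)/\sqrt{2D}\ge c$.

\medskip
\noindent{\bf Theorem.} {\em There is $u_0=u_0(D)>0$ such that the following
hold on every connected network with $N\ge2$ PEs and degrees at most $D$.

(i) Every clockless algorithm satisfies $1+W\ge c\,(1+u^2g)$.

(ii) For each $0<u\le u_0$ there is a clockless algorithm with utilization $u$
for which $\langle w^2(t)\rangle\le C\,(1+u^2g)$ at all times. Its rule depends
only on $u$ and $D$, and a PE uses $O(\ln k)$ real registers during its first
$k$ cycles. If the rule may also depend on the spectrum of $G$, then $O(\ln N)$
real registers suffice at all times.}
\medskip

To see what this says, let $f$ be the projection of $\delta_x$ onto the
eigenvalues in $(0,\lambda]$, and let $\mu=\mu_x(\lambda)=f(x)=\|f\|^2$. Then
$\|\nabla f\|^2\le\lambda\mu$, and $f$ sums to zero. Telescoping
$\max(f,0)^2$ along a simple path from $x$ to a site where $f\le0$ gives
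$\mu^2\le2\|f\|\,\|\nabla f\|$. Thus
\begin{equation}
\mu_x(\lambda)\le2\sqrt\lambda\;.
\label{dos}
\end{equation}
(Estimates of this kind are standard \cite{LOG}.) Summing over $x$ gives
$\lambda_{k+1}\ge k^2/4N^2$, so $g\le2(1+\ln N)$ on every network. On the ring
the eigenvalues are $4\sin^2(\pi k/N)$, and $g\sim\pi^{-1}\ln N$. The ring is
therefore the worst network up to a constant, and for fixed $u\le u_0$ its
optimal $W$ is of order $\ln N$.

Slightly faster volume growth already removes the divergence. Suppose that all
balls of radius $r\le\operatorname{diam}G$ contain at least $ar^{1+\epsilon}$
PEs. Since $|f(y)-\mu|^2\le\lambda\mu\dist(x,y)$, we have $f\ge\mu/2$ on the
ball of radius $\mu/4\lambda$ around $x$. If $\mu>0$ this ball is not all of
$G$, and $\|f\|^2=\mu$ gives $a\mu(\mu/4\lambda)^{1+\epsilon}\le4$. So
$\mu_x(\lambda)=O(\lambda^{(1+\epsilon)/(2+\epsilon)})$, and
$g_x=\int\lambda^{-1/2}d\mu_x$ is bounded in terms of $a$, $\epsilon$, and $D$.
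For $u\le u_0$, bounded width is thus attainable on periodic lattices of every
dimension $d\ge2$, and even on complete binary trees.

We now prove the lower bound. Write a cycle as $e=(y_e,s_e)$, its PE and its
time, and label it by its PE and its serial number. The {\em causal order}
records which of $e,e'$ comes first whenever $y_e\simeq y_{e'}$. By induction
along this order, the state produced in each cycle is a function of the causal
order and the initial data. The algorithm therefore cannot detect a deformation
of wall-clock time that preserves the order. We show that the statistical cost
of a deformation $a(y,s)$ is at most a constant times the EW Hamiltonian on
{\em space-time},
\begin{equation}
{\cal H}[a]=\int\left(\|\partial_sa(\cdot,s)\|^2
+\|\nabla a(\cdot,s)\|^2\right)ds\;.
\end{equation}

Let $\delta=1/[4(D+1)]$. Call two cycles {\em close} if $y_e\simeq y_{e'}$ and
$|s_e-s_{e'}|<\delta$. A {\em chain} of length $k$ is a sequence
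$e_0,\dots,e_k$ of distinct cycles in which consecutive ones are close. By the
Mecke formula \cite{LP}, the mean of a sum over chains is the corresponding sum
over PEs and integral over times. Each link that is integrated freely
contributes at most $2\delta(D+1)=1/2$.

Fix a smooth odd non-decreasing function $\beta$ with $\beta(s)>0$ for $s>0$
and $\beta(s)=1$ for $s\ge\delta$, and put $\psi=\beta^2$. Independently for
each close pair, draw a {\em bond} with probability $1-\psi(s_e-s_{e'})$. The
clusters of bonded cycles are almost surely finite, by the chain count. The
{\em root} of a cluster is its earliest cycle. Fix $T$, and call a cluster
movable if its root precedes $T$.

Condition on the $\sigma$-field ${\cal G}$ generated by the initial data, the
causal order, the bonds, the time differences within clusters, and the labels
and times of all cycles in clusters that are not movable. What remains unknown
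is the finite list of times $s_i$ of the roots $(y_i,s_i)$ of the movable
clusters. Labeled Poisson times have a flat density. Passing to root times and
differences has unit Jacobian, and the bond weights within a cluster depend
only on the differences. The conditional density of $(s_i)$ is therefore
\begin{equation}
\rho\;\propto\;\prod\psi(s_e-s_{e'})\;,
\label{density}
\end{equation}
on the polytope where $0<s_i<T$ and the causal order is the given one. The
product is over pairs with $y_e\simeq y_{e'}$ in different clusters, at least
one of them movable. The bonds have made $\rho$ vanish quadratically wherever
the causal order is about to change.

For a smooth $a$ with compact support in $0<s<T$, define
\begin{equation}
V_i=a(y_i,s_i)\;,\qquad
\Xi[a]=\rho^{-1}\sum_i\partial_{s_i}(\rho V_i)\;.
\end{equation}
Write $V_e$ for the value of $a$ at the root of the cluster of $e$. The
following integrations by parts have no boundary terms, because $\rho$ and
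$\rho\,\Xi$ vanish on the faces where the order changes, and $V_i$ vanishes
near $s_i=0$ and $s_i=T$. First, $\langle\Xi|{\cal G}\rangle=0$ and
$\langle\Xi^2|{\cal G}\rangle
=-\langle\sum_iV_i\partial_{s_i}\Xi|{\cal G}\rangle$. Second,
$\langle V_iV_i''+V_iV_i'\partial_{s_i}\ln\rho|{\cal G}\rangle
=-\langle V_i'^2|{\cal G}\rangle$. Together they give
\begin{equation}
\langle\Xi^2|{\cal G}\rangle=\Big\langle\sum_iV_i'^2
-\sum(\ln\psi)''(s_e-s_{e'})\,(V_e-V_{e'})^2\,\Big|\,{\cal G}\Big\rangle\;,
\label{fisher}
\end{equation}
where the second sum is over the pairs in (\ref{density}).

The first sum in (\ref{fisher}) has mean at most ${\cal H}[a]$. Only close,
unbonded pairs contribute to the second. Each of them is a link of a chain
$e_0,\dots,e_k$ that joins the two roots, and
$(V_e-V_{e'})^2\le k\sum_{j=1}^k[a(e_j)-a(e_{j-1})]^2$. We sum over all chains
and over the $k$ positions of the unbonded link. That link is unbonded with
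probability $\psi$, and $\psi\,(\ln\psi)''=2\beta\beta''-2\beta'^2$ is bounded.
The absolute value of the second sum thus has mean at most
\[
C\sum_{k\ge1}k^32^{-k}\sum_{y\simeq z}\iint_{|s-s'|<\delta}
[a(y,s)-a(z,s')]^2\,ds\,ds'\le C{\cal H}[a]\;.
\]
We have shown that
\begin{equation}
\langle\Xi[a]^2\rangle\le C{\cal H}[a]\;.
\label{cost}
\end{equation}

Next we choose the deformations. Fix a smooth function $\chi$ supported in
$[-1,1]$ with $\chi(0)=1$, and set
\begin{equation}
\alpha^x(\cdot,s)=\Delta^{-1/2}\chi(s\sqrt\Delta)\,\delta_x\;.
\end{equation}
Then $\alpha^x(x,0)=g_x$, $\sum_x\alpha^x=0$, and
${\cal H}[\alpha^x]=g_x\int(\chi'^2+\chi^2)$. Also
$|\partial_s\alpha^x|\le C$ and $\|\nabla\alpha^x(\cdot,0)\|\le1$. Let
$t_0=1+\lambda_2^{-1/2}$, take $t_1>t_0$, and put $T=t_0+t_1$. For
$t_0\le t\le t_1$ let $\Xi^x_t$ be $\Xi[a]$ with $a(y,s)=\alpha^x(y,s-t)$.

We can write $\tau_x(t)=\tau_x(0)+\sum_{e:\,y_e=x}\zeta_e{\bf 1}\{s_e\le t\}$,
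where $\tau_x(0)$ and the increments $\zeta_e\ge0$ are ${\cal G}$-measurable.
Suppose that $e$ lies in the movable cluster $i$. By the divergence theorem,
$\langle{\bf 1}\{s_e\le t\}\Xi^x_t|{\cal G}\rangle$ is the flux of $\rho V$
through the hyperplane $s_e=t$. This flux equals the conditional density of
$s_e$ at $t$, multiplied by the ${\cal G}$-measurable number
$\alpha^x(y_i,s_i-s_e)$. Integrating over $t$, we obtain
\begin{equation}
\int_{t_0}^{t_1}\langle\tau_x(t)\,\Xi^x_t\rangle\,dt
=\Big\langle\sum_{e:\,y_e=x,\;t_0<s_e\le t_1}
\zeta_e\,\alpha^x(y_i,s_i-s_e)\Big\rangle\;.
\label{response}
\end{equation}
Let $\ell_e$ be the length of the longest chain starting at $e$. The last
factor in (\ref{response}) is at least $g_x-C\ell_e$. Over the same range of
$e$, the chain count gives $\langle\sum\ell_e^2\rangle\le Ct_1$. The non-zero
$\zeta_e$ are among the first $\nu_x(t_1)$ spacings between events at $x$, so
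$\langle\sum\zeta_e^2\rangle\le2t_1$. By the Cauchy-Schwarz inequality,
(\ref{response}) is at least
$g_x\langle\tau_x(t_1)-\tau_x(t_0)\rangle-Ct_1$.

Now average over $x$. Since $\Xi$ is linear in $a$, we have $\sum_x\Xi^x_t=0$,
and we may replace $\tau_x$ by $\tau_x-\overline\tau$ on the left of
(\ref{response}). By (\ref{cost}) the averaged left side is at most
$[Cg\,t_1\int_0^{t_1}\langle w^2\rangle dt]^{1/2}$. Dividing by $t_1$ and
letting $t_1\to\infty$ yields $ug-C\le C\sqrt{gW}$. As $g\ge c$, this gives
$u^2g\le C(1+W)$ and proves (i).

We turn to the algorithm. From here on we measure time by
$t=N^{-1}\sum_x\nu_x$. Time then advances in ticks of size $1/N$, and at each
tick a uniformly chosen PE performs a cycle. The number of ticks up to a given
wall-clock time is Poisson and independent of these choices. It is therefore
enough to prove that, at every tick,
\begin{equation}
\langle[\tau_x(t)-ut]^2\rangle\le C(1+u^2g_x)\;.
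\label{goal}
\end{equation}
A PE would know $t$ if it knew $\nu_x-t$, and this is a linear function of the
count differences across the links. The algorithm splits that function into
length scales $R=2,4,8,\dots$. It computes the part at scale $R$ from data
whose age is of order $R$.

For the splitting, write $\lambda=2D\sin^2\vartheta$ and define
\begin{equation}
\Phi_R(\lambda)=\frac{\sin^2R\vartheta}{R^2\sin^2\vartheta}\;,\qquad
P_R(\lambda)=\frac{\Phi_{R/2}(\lambda)-\Phi_R(\lambda)}{\lambda}\;.
\end{equation}
The Fej\'er kernel $\Phi_R$ is a polynomial of degree $R-1$ in $\lambda$. On
$[0,2D]$ it satisfies $0\le\Phi_R\le\min\{1,2D/R^2\lambda\}$ and
$1-\Phi_R\le CR^2\lambda$. Hence $P_R$ is a polynomial of degree at most $R-2$,
$\sum_R\lambda P_R(\lambda)=1$ for $\lambda>0$, and
$|\lambda P_R|\le C\min\{R^2\lambda,(R^2\lambda)^{-1}\}$. The quadratic form
\[
\|f\|_R^2=\|\Delta P_R(\Delta)f\|^2+R^{-2}\|\nabla P_R(\Delta)f\|^2
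\]
thus has a spectral multiplier of at most
$C\min\{R^2\lambda,(R^2\lambda)^{-2}\}$. It follows that
\begin{equation}
\sum_RR\,\|\delta_x\|_R^2\le Cg_x\;,\qquad
\|\delta_x\|_R^2\le\frac CR\;,\qquad
\|\delta_x-\delta_y\|_R^2\le\frac{C\dist(x,y)}{R^2}\;.
\label{filter}
\end{equation}
The first bound is a geometric sum for each eigenvalue. The second follows from
(\ref{dos}) by summing over dyadic ranges of $\lambda$. For the third, bound
the multiplier by $C/R^2\lambda$, and use that the effective resistance
$(\delta_x-\delta_y)\cdot\Delta^{-1}(\delta_x-\delta_y)$ is at most
$\dist(x,y)$.

The PEs work in {\em rounds}. Let $T_x(n)$ be the time at which $x$ completes
round $n$, with $T_x(n)=0$ for $n\le0$, and let $H_x(t)$ be the number of
rounds it has completed. No PE will complete round $n$ before its neighbors
have completed round $n-1$, so
\begin{equation}
|H_x(t)-H_y(t)|\le\dist(x,y)\;.
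\label{lip}
\end{equation}
Each PE retains its registers from its last two rounds. The rounds can then
carry out any lock-step computation between neighbors \cite{Awerbuch}.

On completing round $i$, PE $y$ records
$m_{yz}(i)=(\nu_y-\nu_z)(T_y(i))$ for each neighbor $z$. Put
$b_y(i)=\frac12\sum_{z\sim y}[m_{yz}(i)-m_{zy}(i)]$, which is zero for $i\le0$.
If the readings were simultaneous, $b$ would equal $\Delta\nu$. For each $R$
we average them over blocks of rounds $I_k=((k-1)R,kR]$. Write $n=(k+q)R$ with
$k$ an integer and $0\le q<1$. Let $\kappa_{R,n}(i)$ equal $(1-q)/R$ on
$I_{k-2}$, $q/R$ on $I_{k-1}$, and zero elsewhere. These weights sum to one and
are supported in $n-4R<i\le n-R$. The estimate of $\nu_x-t$ used in round $n$
is the $x$ component of
\begin{equation}
\gamma(n)=\sum_RP_R(\Delta)\sum_i\kappa_{R,n}(i)\,b(i)\;.
\end{equation}

The sum of $b$ over $I_{k-1}$ is known one round after that block ends.
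Horner's rule applies $P_R(\Delta)$ to it in $R-2$ further rounds, that is, by
round $kR-1\le n-1$. So $x$ knows $\gamma_x(n)$ at time $T_x(n-1)$. Each scale
needs a bounded number of registers, and all scales $R>n$ share one running
sum, which makes $O(\ln n)$ registers in all. If the spectrum is known, replace
$\Phi_R$ for all $R\ge N$ by one polynomial of degree less than $N$ that equals
one at zero and vanishes at the other eigenvalues. Since $\lambda_2\ge1/4N^2$,
the bounds on $P_R$ still hold on the spectrum, and only $O(\ln N)$ scales
remain.

The timing rule involves a constant $K=K(D)$, to be chosen below. Let $A_x(n)$
be the first time $t\ge T_x(n-1)$ at which $\nu_x(t)-\gamma_x(n)\ge Kn$.
{\em PE $x$ completes round $n$ in its first cycle strictly after $A_x(n)$ and
after all $T_y(n-1)$, $y\sim x$.} All these times are almost surely finite. We
shall prove that
\begin{equation}
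\Prob\left(|T_x(n)-Kn|>s\sqrt{g_x}\right)\le Ce^{-cs}
\qquad\text{for all }x,\ n\ge0,\ s\ge0.
\label{clock}
\end{equation}
Until $K$ is chosen, no constant depends on it.

The first step is to express the error of the estimate as a martingale. Let
$F_{R,n}(j)=\sum_{i\le j}\kappa_{R,n}(i)$ and $h_R=P_R(\Delta)\delta_x$. For
$p=(x,n)$ define the predictable vector
\begin{equation}
\phi^p_y(s)=\sum_R\sum_{z\sim y}
\frac{F_{R,n}(H_y(s-))+F_{R,n}(H_z(s-))}{2}\,[h_R(y)-h_R(z)]\;.
\label{phi}
\end{equation}
Its components sum to zero. We have
$\nu_x(t)-t=\sum_Rh_R\cdot\Delta\nu(t)$, and
\[
h_R\cdot[\Delta\nu(t)-b(i)]=\frac12\sum_y\sum_{z\sim y}[h_R(y)-h_R(z)]
\left[(\nu_y-\nu_z)(t)-(\nu_y-\nu_z)(T_y(i))\right].
\]
Only PEs within distance $R-1$ of $x$ contribute here. For such $y$ and for
$i\le n-R$, (\ref{lip}) gives $T_y(i)\le T_x(n-1)$. We write the last bracket
as an integral over $(T_y(i),t]$, and sum over $i$ with the weights $\kappa$
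and then over $R$. The result is
\begin{equation}
\nu_x(t)-\gamma_x(n)=t+\int_0^t\phi^p\cdot d\nu
\qquad\text{for }t\ge T_x(n-1)\;.
\label{error}
\end{equation}

The term of (\ref{phi}) at scale $R$ is bilinear in $F$ and $h$. Suppose that
$h=P_R(\Delta)f$, that $|F|\le\varepsilon$, and that $F$ changes by at most
$\varepsilon/R$ per unit step. Comparing the term with $F(H_y)(\Delta h)(y)$
and using (\ref{lip}), we see that its norm is at most $C\varepsilon\|f\|_R$.
This applies to $F_{R,n}$ with $\varepsilon=1$, and to $F_{R,n}-F_{R,m}$ with
$\varepsilon=|n-m|/R$. In particular $\|\phi^p\|\le C$, by (\ref{filter}).

We also need a martingale inequality. Let $\varphi$ be predictable with zero
sum, and let it vanish after a finite stopping time. If
$\theta\|\varphi\|\le1$, the bound $e^v\le1+v+v^2$ for $|v|\le1$ shows that
$\exp(\pm\theta\int_0^t\varphi\cdot d\nu-\theta^2\int_0^t\|\varphi\|^2ds)$ are
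supermartingales. Hence
\begin{equation}
\Big|\int\varphi\cdot d\nu\Big|\le\theta\int\|\varphi\|^2ds
+\frac{\cal E}{\theta}\;,\qquad{\cal E}\ge0\;,\quad
\Prob({\cal E}>s)\le2e^{-s}\;.
\label{mart}
\end{equation}

For $p=(x,n)$ put $A_p=A_x(n)$, $X_p=T_x(n)-Kn$, and
$\xi_p=-\int_0^{A_p}\phi^p\cdot d\nu$. For $n=0$ all three are taken to be
zero. By (\ref{error}), $A_p\ge Kn+\xi_p$. Moreover, either $A_p=T_x(n-1)$ or
$A_p\le Kn+\xi_p+1$. For $n\ge1$ it follows that
\begin{equation}
\xi_p\le X_p\le
\max\Big\{\xi_p+1,\ \max_{y\simeq x}X_{(y,n-1)}-K\Big\}+\omega_p\;,
\label{rec}
\end{equation}
where $\omega_p$ is the final wait for a cycle of $x$. This wait begins at a
stopping time, and given the past it exceeds $s$ with probability at most
$e^{1-s}$. We set $\omega_p=0$ in round zero.

Long rounds make the estimates noisy, and noisy estimates make the rounds long.
We now show that this feedback is a contraction. Fix $o=(x,n)$ with $n\ge1$,
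and define
\begin{equation}
U=\max_{j\ge0}\,[\,T_x(n)-T_x(n-j)-2Kj\,]\;.
\end{equation}
The maximum is finite, non-negative, and attained at some $j\le n$. Call
$n-H_x(s-)$ the {\em age} of a time $0<s\le T_x(n)$. The times of age at most
$j$ have total length at most $U+2Kj$.

Let $p=(y,n-r)$ with $1\le r\le n$ and $\dist(x,y)\le r$. Then
$\xi_o-\xi_p=\int\varphi\cdot d\nu$, where
$\varphi=\phi^p{\bf 1}\{s\le A_p\}-\phi^o{\bf 1}\{s\le A_o\}$ and
$\|\varphi\|\le C$. By (\ref{lip}), both $A_p$ and $A_o$ lie between
$T_x(n-2r-1)$ and $T_x(n)$. So $\varphi$ vanishes after $T_x(n)$, and at ages
$j\ge4r$ both indicators equal one. The term of $\phi^p$ at scale $R$ vanishes
unless some PE within distance $R-1$ of $y$ has $H>n-r-4R$. By (\ref{lip})
this requires $j<5R+2r$. For $\phi^o$ the corresponding condition is $j<5R$.
At ages $j\ge4r$, bilinearity and (\ref{filter}) therefore give
\[
\|\varphi\|\le C\sum_{R>j/10}
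\Big(\|\delta_x-\delta_y\|_R+\frac rR\|\delta_x\|_R\Big)
\le\frac{C\sqrt r}{j}\;.
\]
Summing over the ages below $4r$ and over dyadic ranges of larger ages, we find
$\int\|\varphi\|^2ds\le C(U+Kr)$. We apply (\ref{mart}) with a sufficiently
small $\theta=\theta(D)$ and obtain
\begin{equation}
|\xi_p-\xi_o|\le\tfrac14(U+Kr)+{\cal E}_p/\theta\;.
\label{incr}
\end{equation}

Consider the paths $o=p_0,p_1,\dots,p_r$, $0\le r\le n$, that go back one round
at each step and move to an equal or adjacent PE. With ${\cal E}_o=0$, let
\[
Z=\max_{\rm paths}\Big[\,{\cal E}_{p_r}/\theta+\sum_{k=0}^r\omega_{p_k}
-\frac{Kr}{4}\,\Big]\ge0\;.
\]
The waits along a given path occupy successive disjoint time intervals. The
bracket thus exceeds $s$ with probability at most $C^{r+1}e^{-c(s+Kr)}$. There
are at most $(D+1)^r$ paths of length $r$. We now fix $K$ so large that the sum
over paths gives $\Prob(Z>s)\le Ce^{-cs}$.

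Iterating the upper bound in (\ref{rec}) produces a path for which
$X_o\le\xi_{p_r}+1-Kr+\sum_k\omega_{p_k}$. We combine this, and also the lower
bound in (\ref{rec}), with (\ref{incr}). For $0\le j\le n$ we get
\[
X_o-\xi_o\le1+\tfrac14U+Z\;,\qquad
\xi_o-X_{(x,n-j)}\le\tfrac14U+\tfrac12Kj+Z\;.
\]
Since $T_x(n)-T_x(n-j)=Kj+X_o-X_{(x,n-j)}$, adding the two inequalities gives
$U\le1+U/2+2Z$. Hence
\begin{equation}
U\le2+4Z\;,\qquad0\le X_o-\xi_o\le2+2Z\;.
\label{closed}
\end{equation}

It remains to bound $\xi_o$ itself. At age $j$, the Cauchy-Schwarz inequality
gives
\[
\|\phi^o\|^2\le C\Big(\sum_{R>j/5}\|\delta_x\|_R\Big)^2
\le C\sum_{R>j/5}(R/j)^{1/2}\|\delta_x\|_R^2\;.
\]
Summing over dyadic ranges of ages and using (\ref{filter}), we find
\[
\int_0^{A_o}\|\phi^o\|^2ds\le C\sum_R(U\sqrt R+R)\,\|\delta_x\|_R^2
\le C(U+g_x)\;.
\]
Inequality (\ref{mart}) with $\theta=c/\sqrt{g_x}$ now yields
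$|\xi_o|\le C\sqrt{g_x}\,(1+U+{\cal E})$. Together with (\ref{closed}) this
proves (\ref{clock}). Because $H_x(t)\ge n$ exactly when $T_x(n)\le t$, it
follows that $|KH_x(t)-t|$ exceeds $K+s\sqrt{g_x}$ with probability at most
$Ce^{-cs}$. In particular,
\begin{equation}
\langle[KH_x(t)-t]^2\rangle\le Cg_x\;.
\label{rounds}
\end{equation}

Finally, we run the simulation on these rounds, using the lock-step rule of
\cite{Luba,KTNR} with a cap. Let $u_0=1/[2e(D+1)K]$ and $v=Ku$. Write
$\tau_x[n]$ for the simulated time of $x$ after round $n$. On completing round
$n$, the PE executes its pending event if and only if
\begin{equation}
\tau_x[n-1]\le vn\qquad\text{and}\qquad
\tau_x[n-1]\le\tau_y[n-1]\ \text{ for all }y\sim x\;.
\end{equation}
This respects causality, since the current time of a neighbor is at least
$\tau_y[n-1]$. Because of the cap, $\tau_x[n]$ is at most the time of the first
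event at $x$ after $vn$. So $\tau_x[n]-vn$ is bounded above by an exponential
variable of mean one.

For the other tail, suppose that $\tau_x[n]\le vn-s$ with $s>0$. Whenever
$\tau_y[m]\le vm$, the PE $y$ either executed an event in round $m$ or was
blocked by a neighbor. In both cases $\tau_z[m-1]<\tau_y[m]$ for some
$z\simeq y$. Starting from $(x,n)$, repeat this step until it reaches a round
$n-r$ with a pending event later than $v(n-r)$. That happens at round zero at
the latest. We obtain $r+1$ events on a path from $x$, with decreasing times in
$(v(n-r),vn-s]$. In particular $r>s/v$, and so
\[
\Prob(\tau_x[n]\le vn-s)\le\sum_{r>s/v}(D+1)^r\frac{(vr)^{r+1}}{(r+1)!}
\le\sum_{r>s/v}2^{-r}\;.
\]
Thus $\langle(\tau_x[n]-vn)^2\rangle\le C$ for all $n$. The array $\tau_x[n]$
depends only on the events, and $H_x(t)$ depends only on the cycles. The bound
therefore also holds at $n=H_x(t)$. Since $\tau_x(t)=\tau_x[H_x(t)]$,
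Eq.~(\ref{rounds}) gives (\ref{goal}), and (ii) is proved.

In summary, we found the optimal width of the time horizon, up to constants,
for clockless machines with Poisson timing on all connected networks of bounded
degree, at utilizations $u\le u_0$. The EW Hamiltonian governs the answer, but
it lives on space-time. Indeed, a mode $\lambda$ of an EW surface on
$G\times\mathbb Z$ has variance $[\lambda(\lambda+4)]^{-1/2}$ in each time
slice, so $g$ is comparable to the mean-square width of such a slice. An
optimal algorithm thus gains one dimension over EW relaxation. The constant
$u_0$ is small and we have not optimized it. We have not determined whether the
upper bound persists up to the utilization of the basic scheme, or whether a
bounded number of finite-precision registers can attain it.

\end{document}
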